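\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\algname}[1]{{\small\sf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LH}{\mathcal{L}_{\mathcal{H}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nT}[1]{\lVert #1\rVert_T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Byzantine-Robust Compressed Learning via Momentum Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust aggregation, error feedback, and momentum together allow distributed learning to tolerate Byzantine workers while sending compressed messages. Liu, Li, Yi, and Johansson proved this for their method Byz-EF21-SGDM by substituting three recursions for squared errors into one another. We give a shorter proof. Momentum is a linear filter, so it splits into an average of exact gradients and an average of noise. Convexity and smoothness control the first part, and orthogonality controls the second. The compression error then satisfies one scalar quadratic inequality. The argument is self-contained and has no Lyapunov function and no auxiliary parameters to tune. It yields the original theorem with its step-size range and constants, after restoring a factor of two that appears in the original proof and without which the printed statement is false. It also allows larger step-sizes and lowers the heterogeneity term from $18\kappa G^2$ to nearly $\kappa G^2$, which is sharp.
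\end{abstract}

\begin{IEEEkeywords}
Distributed learning, Byzantine robustness, error feedback, momentum, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}

When training data are spread over many machines, a server must learn from the messages they send. Two difficulties follow. First, some workers may be Byzantine and send arbitrary vectors. Second, dense gradients are expensive to transmit. The usual remedies are \textit{robust aggregation} and \textit{communication compression}. They interfere with each other: an aggregation rule loses accuracy as the honest messages spread apart, and both compression and sampling noise can increase this spread.

Liu, Li, Yi, and Johansson \cite{LLYJ} showed that momentum reconciles the two. Their method, \algname{Byz-EF21-SGDM}, accepts biased compressors and one sample per worker and round. Their main theorem states that, on smooth non-convex problems, it drives the mean squared gradient norm down to $\mathcal{O}(\kappa G^2)$. Here $\kappa$ is the robustness coefficient of the aggregation rule and $G^2$ bounds the heterogeneity.

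Most of their proof is spent on the deviation of each momentum from the \textit{current} gradient, which is fed into both the aggregation error and the compression error. We show that this detour can be avoided. The aggregation rule only sees how far the momenta are from each other, and the compressor only sees how fast they move. Both can be read off from the fact that momentum is an average.

\subsection{Related Works}

\subsubsection{Error feedback with momentum}
The \algname{EF21} mechanism is due to \cite{EF21}. It was combined with momentum in \cite{FTR}, using a Lyapunov function with three error terms: the compression error, the individual momentum deviations, and the mean momentum deviation. Our treatment of a single compression step is the one in \cite{FTR,LLYJ}.

Without compression, comparing momentum with a moving average of exact gradients is a known device \cite{LGY}; see also \cite{CM}. Closing a loop of inequalities between norms of whole trajectories is the small-gain method \cite{Zames}, used for distributed optimization in \cite{NOS}. We borrow both ideas.

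\subsubsection{Byzantine-robust learning}
For uncompressed methods, \cite{KHJ,AFGGPS} bound the spread of the honest momenta directly by heterogeneity and noise. Parts (i) and (iii) of our Lemma~\ref{lem:filter} are a form of that observation. Recent work gives matching upper and lower bounds under more general heterogeneity \cite{RWL}, and treats the robust aggregate of exact gradients as an inexact oracle \cite{GDH}.

With compression, \cite{Rammal} analyzed error feedback for full gradients, and \cite{Gupta} analyzed server-side momentum with a shared random sparsifier. The closest work is \cite{LLYJ}. It derives a recursion for each of the three error terms of \cite{FTR} by Young's inequality, bounds the aggregation error through pairwise distances, and substitutes these estimates into one another. Its double-momentum successor \cite{LLY} keeps both momentum deviations in its Lyapunov function. We know of no earlier proof of the theorem that is simpler than the one in \cite{LLYJ}.

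\subsection{Main Contributions}

\subsubsection{A shorter proof}
We split the momentum into two averages and measure all errors in a root-mean-square norm over the whole run. The individual momentum deviations are never estimated, and pairwise distances do not appear. Errors are added by the triangle inequality, so there are no Young parameters to choose. No lemma is imported from earlier work.

\subsubsection{The original theorem at full strength}
The proof gives a compact bound, Theorem~\ref{thm:main}. One application of the Cauchy--Schwarz inequality turns it into \cite[Theorem~1]{LLYJ}, stated here as Corollary~\ref{cor:original}. Remark~\ref{rem:reading} lists the misprints that must be corrected in that statement.

\subsubsection{Larger step-size and smaller neighborhood}
In Theorem~\ref{thm:main}, the restriction that momentum places on the step-size involves neither $\kappa$ nor the local smoothness constants. The coefficient of $\kappa G^2$ can be brought arbitrarily close to one. Table~\ref{tab:compare} compares the two analyses.

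Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:main} states the algorithm and the results. Section~\ref{sec:examples} tests two constants on examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\begin{table*}[t]
\centering
\caption{Two analyses of \algname{Byz-EF21-SGDM} under the same assumptions. Every step-size allowed in the first row has $\theta\le\sqrt3/4$, and hence $1/(1-\theta^2)\le 16/13$.}
\label{tab:compare}
\renewcommand{\arraystretch}{2}
\begin{tabular}{cccc}
\hline
Analysis & Recursions with a tuned Young parameter & Step-size & Coefficient of $\kappa G^2$\\
\hline
\cite{LLYJ} & three &
$\gamma\le\min\Big\{\frac{\alpha}{8\tilde L\sqrt{3(6\kappa+1)}},\frac{\eta}{2\sqrt{3(6\kappa\tilde L^2+L^2)}}\Big\}$ & $18$\\
This work & none &
$\theta=\gamma\Big(\frac{L}{\eta}+\frac{2\tilde L\sqrt{1+\kappa}}{\alpha}\Big)<1$ & $\frac{1}{1-\theta^2}$\\
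\hline
\end{tabular}
\end{table*}

\section{Problem Statement and Preliminaries}\label{sec:problem}

A server communicates with $n$ workers, of which $f<n/2$ are Byzantine. The other $h=n-f$ workers form the honest set $\cH$, which the server does not know. Worker $i\in\cH$ samples from a distribution $\mathcal{D}_i$ and has the loss $\cL_i(x)=\E_{\xi_i\sim\mathcal{D}_i}\,\ell_i(x,\xi_i)$ on $\mathbb{R}^d$. The goal is an approximate stationary point of
\begin{equation*}
\LH(x)=\frac1h\sum_{i\in\cH}\cL_i(x).
\end{equation*}

\paragraph{Robust aggregation}
We use the criterion of \cite{AFGGPS}.

\begin{definition}[$(f,\kappa)$-robustness]\label{def:robust}
Let $\kappa\ge0$. A rule $F:(\mathbb{R}^d)^n\to\mathbb{R}^d$ is $(f,\kappa)$-robust if
\begin{equation*}
\norm{F(z_1,\dots,z_n)-\bar z_S}^2\le\frac{\kappa}{h}\sum_{i\in S}\norm{z_i-\bar z_S}^2
\end{equation*}
for all inputs and all $S\subseteq[n]$ of size $h$, where $\bar z_S=h^{-1}\sum_{i\in S}z_i$.
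\end{definition}

\paragraph{Communication compression}
The compressor may be biased, as $\mathrm{Top}_k$ is.

\begin{definition}[Contractive compressors]\label{def:contractive}
A deterministic or random map $\mathcal{C}:\mathbb{R}^d\to\mathbb{R}^d$ is contractive with parameter $\alpha\in(0,1]$ if
\begin{equation*}
\E\norm{\mathcal{C}(z)-z}^2\le(1-\alpha)\norm{z}^2\quad\text{for all }z\in\mathbb{R}^d.
\end{equation*}
\end{definition}

\paragraph{Randomness}
In each round, the honest workers draw their samples independently of each other and of the past. The analysis in \cite{LLYJ} uses this too, to obtain its factor $1/(n-f)$. Compression uses fresh randomness in each round. Byzantine messages may depend on everything generated so far, including the honest messages of the same round.

\section{Convergence via Momentum Splitting}\label{sec:main}

We recall the method of \cite{LLYJ} and then state its guarantees.

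\subsection{Algorithm description}

In Algorithm~\ref{alg:main}, each honest worker keeps a momentum $v_i$ and an approximation $g_i$ of it, which the server also stores. The worker refreshes $g_i$ by sending a compressed correction. The server steps along a robust aggregate $g$ of the stored vectors.

\begin{algorithm}[t]
\caption{\algname{Byz-EF21-SGDM} \cite{LLYJ}}
\label{alg:main}
\textbf{Input}: $x^{(0)}$, $\gamma>0$, $\eta\in(0,1]$, $T\ge1$, an $(f,\kappa)$-robust rule $F$, a contractive compressor $\mathcal{C}$ with parameter $\alpha$\\
\textbf{Output}: $\hat x^{(T)}$, uniform over $x^{(0)},\dots,x^{(T-1)}$\\
\textbf{Initialization}: $v_i^{(0)}=g_i^{(0)}=\nabla\ell_i(x^{(0)},\xi_i^{(0)})$ for $i\in\cH$; the other $g_i^{(0)}$ are arbitrary; the server receives all $g_i^{(0)}$
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Server sets $g^{(t)}=F(g_1^{(t)},\dots,g_n^{(t)})$
\STATE Server broadcasts $x^{(t+1)}=x^{(t)}-\gamma g^{(t)}$
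\FOR{$i\in\cH$}
\STATE $v_i^{(t+1)}=(1-\eta)v_i^{(t)}+\eta\nabla\ell_i(x^{(t+1)},\xi_i^{(t+1)})$
\STATE Send $c_i^{(t+1)}=\mathcal{C}(v_i^{(t+1)}-g_i^{(t)})$
\ENDFOR
\STATE Byzantine workers send arbitrary $c_i^{(t+1)}$
\STATE $g_i^{(t+1)}=g_i^{(t)}+c_i^{(t+1)}$ for all $i\in[n]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Rate of convergence}

The proof writes $g_i=a_i+b_i+C_i$, where $a_i$ averages past exact gradients, $b_i$ averages past noise, and $C_i=g_i-v_i$ is the compression error. Averaging increases neither the spread nor the speed of the gradients, and it shrinks the noise (Lemma~\ref{lem:filter} in the Appendix). The compression error is controlled by the speed of the momentum (Lemma~\ref{lem:compression}). Hence the error of the search direction is at most a fraction of the size of that direction, plus a constant $R$. The descent inequality absorbs the fraction.

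The assumptions are those of \cite{LLYJ}.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla\LH$ is $L$-Lipschitz, $\nabla\cL_i$ is $L_i$-Lipschitz for $i\in\cH$, and $\LH^*=\inf\LH>-\infty$. We put $\tilde L^2=h^{-1}\sum_{i\in\cH}L_i^2$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as:hetero}
There is $G\ge0$ such that, for all $x$,
\begin{equation*}
\frac1h\sum_{i\in\cH}\norm{\nabla\cL_i(x)-\nabla\LH(x)}^2\le G^2 .
\end{equation*}
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
There is $\sigma\ge0$ such that, for all $x$ and $i\in\cH$, the stochastic gradient $\nabla\ell_i(x,\xi_i)$ has mean $\nabla\cL_i(x)$ and
\begin{equation*}
\E\norm{\nabla\ell_i(x,\xi_i)-\nabla\cL_i(x)}^2\le\sigma^2 .
\end{equation*}
\end{assumption}

The initial state enters through $\delta_0=\LH(x^{(0)})-\LH^*$ and the errors $M_i^{(0)}=v_i^{(0)}-\nabla\cL_i(x^{(0)})$, whose mean over $\cH$ we denote by $\widetilde M^{(0)}$. Define $\sigma_0,s\ge0$ by
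\begin{equation}\label{eq:s}
\sigma_0^2=\frac1h\sum_{i\in\cH}\E\norm{M_i^{(0)}}^2,\qquad
s^2=\eta\sigma^2+\frac{\sigma_0^2}{\eta T}.
\end{equation}
The number $s$ bounds the noise that is left after averaging.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:var} hold, and suppose that
\begin{equation*}
\theta:=\gamma\left(\frac{L}{\eta}+\frac{2\tilde L\sqrt{1+\kappa}}{\alpha}\right)<1 .
\end{equation*}
Then the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\norm{\nabla\LH(\hat x^{(T)})}^2\le\frac{2\delta_0}{\gamma T}+\frac{R^2}{1-\theta^2},
\end{equation}
where
\begin{equation*}
R=\sqrt\kappa\,G+\sqrt\kappa\,s+\frac{s}{\sqrt h}
+\frac{\sqrt{1+\kappa}\,\eta\sigma}{\sqrt\alpha}+\frac{2\sqrt{1+\kappa}\,\eta s}{\alpha}.
\end{equation*}
\end{theorem}

The main result of \cite{LLYJ} follows from Theorem~\ref{thm:main}. To state it, put
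\begin{align*}
\Gamma_0={}&2\delta_0+\frac{3\gamma}{\eta}\,\E\norm{\widetilde M^{(0)}}^2\\
&+\frac{6\gamma\big(4\eta^2(1+\eta)(1+6\kappa)+3\kappa\alpha^2\big)}{\eta\alpha^2h}\sum_{i\in\cH}\E\norm{M_i^{(0)}}^2,\\
\Delta={}&\frac{24(1+6\kappa)\eta^3}{\alpha^2}+\frac{6(1+6\kappa)\eta^2}{\alpha}+\frac{3\eta}{h}+18\kappa\eta .
\end{align*}

\begin{corollary}[{Theorem 1 of \cite{LLYJ}}]\label{cor:original}
Let Assumptions \ref{as:smooth}--\ref{as:var} hold, let $\eta\in(0,1]$, and suppose that
\begin{equation}\label{eq:step}
\gamma\le\min\left\{\frac{\alpha}{8\tilde L\sqrt{3(6\kappa+1)}},\ \frac{\eta}{2\sqrt{3(6\kappa\tilde L^2+L^2)}}\right\}.
\end{equation}
Then
\begin{equation}\label{eq:original}
\E\norm{\nabla\LH(\hat x^{(T)})}^2\le\frac{\Gamma_0}{\gamma T}+\Delta\sigma^2+18\kappa G^2 .
\end{equation}
If in addition
\begin{equation}\label{eq:eta}
\begin{split}
\eta\le\min\bigg\{&\Big(\frac{L\delta_0\alpha^2}{24(1+6\kappa)\sigma^2T}\Big)^{\frac14},
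\Big(\frac{L\delta_0\alpha}{6(1+6\kappa)\sigma^2T}\Big)^{\frac13},\\
&\Big(\frac{L\delta_0h}{3\sigma^2T}\Big)^{\frac12},
\Big(\frac{L\delta_0}{18\kappa\sigma^2T}\Big)^{\frac12}\bigg\},
\end{split}
\end{equation}
where entries with a zero denominator are omitted, then
\begin{equation}\label{eq:tuned}
\begin{split}
&\E\norm{\nabla\LH(\hat x^{(T)})}^2\\
&\le\frac{\Gamma_0}{\gamma T}
+\Big(\frac{(24(1+6\kappa))^{1/3}L\delta_0\sigma^{2/3}}{\alpha^{2/3}T}\Big)^{\frac34}\\
&\quad+\Big(\frac{\sqrt{6(1+6\kappa)}\,L\delta_0\sigma}{\sqrt\alpha\,T}\Big)^{\frac23}
+\Big(\frac{3L\delta_0\sigma^2}{hT}\Big)^{\frac12}\\
&\quad+\Big(\frac{18\kappa L\delta_0\sigma^2}{T}\Big)^{\frac12}+18\kappa G^2 .
\end{split}
\end{equation}
\end{corollary}

With full gradients we have $s=0$, and Theorem~\ref{thm:main} reads as follows.

\begin{corollary}\label{cor:full}
In the setting of Theorem~\ref{thm:main} with $\sigma=0$,
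\begin{equation*}
\E\norm{\nabla\LH(\hat x^{(T)})}^2\le\frac{2\delta_0}{\gamma T}+\frac{\kappa G^2}{1-\theta^2}.
\end{equation*}
\end{corollary}

\begin{remark}\label{rem:reading}
Corollary~\ref{cor:original} is the result derived in the appendix of \cite{LLYJ}. The statement printed in the arXiv version differs from that derivation in three places. It writes $\tilde L$ for $\tilde L^2$ when defining this constant, it omits the expectations in $\Gamma_0$, and it starts $\Gamma_0$ with $\delta_0$ instead of $2\delta_0$. With $\delta_0$ the statement is false, as Section~\ref{sec:factor} shows. All other constants are as printed.
\end{remark}

\section{Evaluation on Two Examples}\label{sec:examples}

Both examples can be solved exactly. Neither is used in the proofs.

\subsection{The coefficient of the initial gap}\label{sec:factor}

Take $n=d=1$, $f=0$, $\cL_1(x)=x^2/2$, $x^{(0)}=1$, and exact gradients. Let $F$ and $\mathcal{C}$ be the identity, and let $\eta=1$. Then $\kappa=G=\sigma_0=0$, $\alpha=L=\tilde L=1$, and $\delta_0=1/2$. The step-size $\gamma=1/16$ satisfies \eqref{eq:step}. Since $x^{(t)}=(1-\gamma)^t$,
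\begin{equation*}
\gamma T\,\E\norm{\nabla\LH(\hat x^{(T)})}^2=\frac{1-(1-\gamma)^{2T}}{2-\gamma}
\xrightarrow[T\to\infty]{}\frac{16}{31}>\delta_0 .
\end{equation*}
Assumption~\ref{as:var} holds for every $\sigma>0$. So if $\Gamma_0$ started with $\delta_0$, both \eqref{eq:original} and \eqref{eq:tuned} would fail for a large $T$ and a sufficiently small $\sigma$.

\subsection{The size of the neighborhood}

Lower bounds of order $\kappa G^2$ are known \cite{RWL}. For Algorithm~\ref{alg:main} we can identify the constant. Let $F$ commute with translations, as the coordinate-wise median and trimmed mean do, and let $\kappa>0$ be its smallest robustness coefficient. Given $0\le\kappa'<\kappa$, there are $z_1,\dots,z_n$ and a set $S$ of size $h$ with
\begin{equation*}
\norm{F(z_1,\dots,z_n)-\bar z_S}^2>\kappa'G^2,\quad G^2:=\frac1h\sum_{i\in S}\norm{z_i-\bar z_S}^2 .
\end{equation*}
Translate the inputs so that $F(z_1,\dots,z_n)=0$. Take $\cH=S$, $\cL_i(x)=\norm{x+z_i}^2/2$, exact gradients, and $x^{(0)}=0$. Let each Byzantine worker $i$ send $z_i$ initially and zero afterwards. As $\mathcal{C}(0)=0$, no variable ever changes, and
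\begin{equation*}
\norm{\nabla\LH(\hat x^{(T)})}^2=\norm{\bar z_S}^2>\kappa'G^2
\end{equation*}
for all $\gamma$, $\eta$, and $T$. The factor $1/(1-\theta^2)$ in Corollary~\ref{cor:full}, which tends to one as $\gamma\to0$, therefore cannot be replaced by any number below one.

\section{Conclusion}\label{sec:conclusion}

We have reproved the convergence theorem for \algname{Byz-EF21-SGDM} from elementary properties of a moving average and one quadratic inequality. The same argument gives a wider step-size range and the sharp constant in the heterogeneity term. It would be interesting to apply it to other linear filters, such as the double momentum of \cite{FTR,LLY}.

\appendices

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:original}}

A bold letter denotes a family $\mathbf z=(z_i)_{i\in\cH}$ of vectors. Its mean is $\bar z$, its centered version is $\mathbf z^\circ=(z_i-\bar z)_{i\in\cH}$, and
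\begin{equation}\label{eq:pyth}
\norm{\mathbf z}^2:=\frac1h\sum_{i\in\cH}\norm{z_i}^2=\norm{\bar z}^2+\norm{\mathbf z^\circ}^2 .
\end{equation}
Thus $\bar g$ is the honest mean, while $g$ is the server's aggregate. For a random sequence of vectors or families, define the $L^2$ norm
\begin{equation*}
\nT{z}=\bigg(\frac1T\sum_{t=0}^{T-1}\E\norm{z^{(t)}}^2\bigg)^{1/2}.
\end{equation*}
The delay and the increment of a sequence are
\begin{equation*}
(Bz)^{(t)}=z^{(t-1)},\qquad (Dz)^{(t)}=z^{(t)}-z^{(t-1)},
\end{equation*}
both set to zero at $t=0$. Clearly $\nT{Bz}\le\nT{z}$. All second moments below are finite, by induction on $t$: the gradients are Lipschitz, and $\norm{g^{(t)}}\le(1+\sqrt\kappa)\norm{\mathbf g^{(t)}}$ whatever the Byzantine workers send.

Write $p_i^{(t)}=\nabla\cL_i(x^{(t)})$ for the exact gradient and $w_i^{(t)}=\nabla\ell_i(x^{(t)},\xi_i^{(t)})-p_i^{(t)}$ for the noise. The left side of \eqref{eq:main} is $\nT{\bar p}^2$. By linearity, $\mathbf v=\mathbf a+\mathbf b$, where
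\begin{equation}\label{eq:split}
\begin{aligned}
\mathbf a^{(t)}&=(1-\eta)\mathbf a^{(t-1)}+\eta\,\mathbf p^{(t)}, &\quad \mathbf a^{(0)}&=\mathbf p^{(0)},\\
\mathbf b^{(t)}&=(1-\eta)\mathbf b^{(t-1)}+\eta\,\mathbf w^{(t)}, & \mathbf b^{(0)}&=\mathbf w^{(0)} .
\end{aligned}
\end{equation}
Finally, let $\mathbf C=\mathbf g-\mathbf v$. Assumptions \ref{as:smooth}--\ref{as:var} hold throughout.

\subsection{Key lemmas}

\begin{lemma}[The two averages]\label{lem:filter}
With $s$ as in \eqref{eq:s}:
\begin{itemize}
\item[(i)] $\nT{\mathbf a^\circ}\le G$;
\item[(ii)] $\nT{D\mathbf a}\le\gamma\tilde L\nT{g}$ and $\nT{\bar a-\bar p}\le(\frac1\eta-1)\gamma L\nT{g}$;
\item[(iii)] $\nT{\mathbf b}\le s$ and $\nT{\bar b}\le s/\sqrt h$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each $\mathbf a^{(t)}$ is a convex combination of $\mathbf p^{(0)},\dots,\mathbf p^{(t)}$. By Assumption~\ref{as:hetero}, these lie in the convex set $\{\mathbf z:\norm{\mathbf z^\circ}\le G\}$.

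(ii) Taking increments in \eqref{eq:split} gives $D\mathbf a=(1-\eta)BD\mathbf a+\eta D\mathbf p$. Hence $\nT{D\mathbf a}\le(1-\eta)\nT{D\mathbf a}+\eta\nT{D\mathbf p}$, and so
\begin{equation*}
\nT{D\mathbf a}\le\nT{D\mathbf p}\le\tilde L\nT{Dx}\le\gamma\tilde L\nT{g}.
\end{equation*}
For the means, the same line gives $\nT{D\bar a}\le\gamma L\nT{g}$. The second claim follows because \eqref{eq:split} rearranges to $\eta(\bar p-\bar a)=(1-\eta)D\bar a$.

(iii) Given the past, the noises of one round are centered and independent. So the $w_i^{(k)}$ are pairwise orthogonal in $L^2$, over all pairs $(i,k)$. In $\mathbf b^{(t)}$, the weight of $\mathbf w^{(0)}$ is $(1-\eta)^t$. The other weights are at most $\eta$ each and sum to at most one. Therefore
\begin{equation*}
h\,\E\norm{\bar b^{(t)}}^2=\E\norm{\mathbf b^{(t)}}^2\le(1-\eta)^{2t}\sigma_0^2+\eta\sigma^2 .
\end{equation*}
Average over $t$ and use $\sum_{t\ge0}(1-\eta)^{2t}\le1/\eta$.
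\end{proof}

\begin{lemma}[Compression error]\label{lem:compression}
Let $u=\gamma\tilde L\nT{g}+\eta s$. Then
\begin{equation*}
\nT{\mathbf C}\le\frac{2u}{\alpha}+\frac{\eta\sigma}{\sqrt\alpha}.
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:split}, the input of the compressor at time $t\ge1$ is
\begin{equation*}
\mathbf v^{(t)}-\mathbf g^{(t-1)}=\mathbf y^{(t)}+\eta\mathbf w^{(t)},\quad
\mathbf y:=D\mathbf a-\eta B\mathbf b-B\mathbf C,
\end{equation*}
and $\mathbf C^{(t)}$ is its output minus its input. Since $\mathbf y^{(t)}$ is determined before the samples $\xi_i^{(t)}$ are drawn, it is orthogonal to $\mathbf w^{(t)}$ in $L^2$. Definition~\ref{def:contractive} and $\mathbf C^{(0)}=0$ thus give
\begin{equation*}
\nT{\mathbf C}^2\le(1-\alpha)\nT{\mathbf y}^2+\eta^2\sigma^2 .
\end{equation*}
Put $Y=\nT{\mathbf C}+u$. By Lemma~\ref{lem:filter}, $\nT{\mathbf y}\le Y$. So $(Y-u)^2\le(1-\alpha)Y^2+\eta^2\sigma^2$, and dropping $u^2$ leaves
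\begin{equation*}
Y\Big(Y-\frac{2u}{\alpha}\Big)\le\frac{\eta^2\sigma^2}{\alpha}.
\end{equation*}
The smaller factor, $Y-2u/\alpha$, is therefore at most $\eta\sigma/\sqrt\alpha$. As $\nT{\mathbf C}\le Y$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Since $\mathbf g=\mathbf a+\mathbf b+\mathbf C$, the error of the search direction is
\begin{equation*}
g-\bar p=(g-\bar g)+(\bar a-\bar p)+\bar b+\bar C .
\end{equation*}
By Definition~\ref{def:robust}, \eqref{eq:pyth}, and Lemma~\ref{lem:filter},
\begin{equation*}
\nT{g-\bar g}\le\sqrt\kappa\,\nT{\mathbf g^\circ}\le\sqrt\kappa\,\big(G+s+\nT{\mathbf C^\circ}\big).
\end{equation*}
By \eqref{eq:pyth} and Cauchy--Schwarz, $\nT{\bar C}+\sqrt\kappa\nT{\mathbf C^\circ}\le\sqrt{1+\kappa}\,\nT{\mathbf C}$. The two lemmas now give
\begin{equation}\label{eq:gain}
\begin{split}
\nT{g-\bar p}&\le\sqrt\kappa(G+s)+\Big(\frac1\eta-1\Big)\gamma L\nT{g}\\
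&\quad+\frac{s}{\sqrt h}+\sqrt{1+\kappa}\,\nT{\mathbf C}\\
&\le(\theta-\gamma L)\nT{g}+R .
\end{split}
\end{equation}

Next comes the usual descent step, as in \cite{PAGE}. By smoothness,
\begin{equation*}
\LH(x^{(t+1)})\le\LH(x^{(t)})-\gamma\langle\bar p^{(t)},g^{(t)}\rangle+\frac{\gamma^2L}{2}\norm{g^{(t)}}^2 .
\end{equation*}
Insert $2\langle\bar p,g\rangle=\norm{\bar p}^2+\norm{g}^2-\norm{g-\bar p}^2$, take expectations, and sum over $t<T$. This yields
\begin{equation}\label{eq:descent}
\nT{\bar p}^2\le\frac{2\delta_0}{\gamma T}+\nT{g-\bar p}^2-(1-\gamma L)\nT{g}^2 .
\end{equation}

Put $X=(1-\gamma L)\nT{g}$. Since $\gamma L\le\theta<1$, we have $(\theta-\gamma L)\nT{g}\le\theta X$ and $X^2\le(1-\gamma L)\nT{g}^2$. So \eqref{eq:gain} and \eqref{eq:descent} give
\begin{equation*}
\nT{\bar p}^2-\frac{2\delta_0}{\gamma T}\le(\theta X+R)^2-X^2\le\frac{R^2}{1-\theta^2},
\end{equation*}
where the last step maximizes a concave quadratic in $X$.
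\end{proof}

\subsection{Proof of Corollary \ref{cor:original}}

\begin{proof}
Condition \eqref{eq:step} gives $\theta\le\frac1{2\sqrt3}+\frac1{4\sqrt3}=\frac{\sqrt3}{4}$, so $1-\theta^2\ge\frac{13}{16}$. Apply Cauchy--Schwarz to the five terms of $R$ with the weights $18,18,3,6,6$, which are read off from \eqref{eq:original}. Their reciprocals sum to $\frac79<\frac{13}{16}$. Hence
\begin{equation*}
\frac{R^2}{1-\theta^2}\le18\kappa G^2+\frac{6(1+\kappa)\eta^2\sigma^2}{\alpha}+K\Big(\eta\sigma^2+\frac{\sigma_0^2}{\eta T}\Big),
\end{equation*}
where $K=18\kappa+3/h+24(1+\kappa)\eta^2/\alpha^2$. The coefficient of $\sigma^2$ on the right is at most $\Delta$, term by term. By independence, $\E\norm{\widetilde M^{(0)}}^2=\sigma_0^2/h$, and so
\begin{equation*}
\Gamma_0=2\delta_0+\frac{\gamma\sigma_0^2}{\eta}\Big(18\kappa+\frac3h+\frac{24(1+\eta)(1+6\kappa)\eta^2}{\alpha^2}\Big).
\end{equation*}
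This is at least $2\delta_0+\gamma K\sigma_0^2/\eta$. Thus \eqref{eq:main} implies \eqref{eq:original}.

Finally, put $A=L\delta_0/T$. Each nonzero term of $\Delta\sigma^2$ has the form $c\eta^k$ with $k\in\{1,2,3\}$, and the matching entry of \eqref{eq:eta} says that $\eta\le(A/c)^{1/(k+1)}$. Hence $c\eta^k\le(c^{1/k}A)^{k/(k+1)}$. These are the four middle terms of \eqref{eq:tuned}.
\end{proof}

\begin{thebibliography}{15}

\bibitem{LLYJ}
C.~Liu, Y.~Li, Y.~Yi, and K.~H. Johansson, ``Byzantine-robust and communication-efficient distributed learning via compressed momentum filtering,'' \emph{arXiv:2409.08640}, 2024.

\bibitem{EF21}
P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Proc. Adv. Neural Inf. Process. Syst.}, 2021.

\bibitem{FTR}
I.~Fatkhullin, A.~Tyurin, and P.~Richt\'arik, ``Momentum provably improves error feedback!'' in \emph{Proc. Adv. Neural Inf. Process. Syst.}, 2023.

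\bibitem{LGY}
Y.~Liu, Y.~Gao, and W.~Yin, ``An improved analysis of stochastic gradient descent with momentum,'' in \emph{Proc. Adv. Neural Inf. Process. Syst.}, 2020.

\bibitem{CM}
A.~Cutkosky and H.~Mehta, ``Momentum improves normalized SGD,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2020.

\bibitem{Zames}
G.~Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~11, no.~2, pp. 228--238, 1966.

\bibitem{NOS}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp. 2597--2633, 2017.

\bibitem{KHJ}
S.~P. Karimireddy, L.~He, and M.~Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. Int. Conf. Learn. Represent.}, 2022.

\bibitem{AFGGPS}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{Proc. Int. Conf. Artif. Intell. Statist.}, 2023, pp. 1232--1300.

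\bibitem{RWL}
B.~Ruan, X.~Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' \emph{arXiv:2604.10179}, 2026.

\bibitem{GDH}
R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' \emph{arXiv:2602.03329}, 2026.

\bibitem{Rammal}
A.~Rammal, K.~Gruntkowska, N.~Fedin, E.~Gorbunov, and P.~Richt\'arik, ``Communication compression for Byzantine robust learning: New efficient algorithms and improved rates,'' in \emph{Proc. Int. Conf. Artif. Intell. Statist.}, 2024, pp. 1207--1215.

\bibitem{Gupta}
D.~Gupta, A.~Honsell, C.~Xu, N.~Gupta, and G.~Neglia, ``Reconciling communication compression and Byzantine-robustness in distributed learning,'' in \emph{Proc. Int. Conf. Artif. Intell. Statist.}, 2026, pp. 2008--2016.

\bibitem{LLY}
Y.~Li, C.~Liu, and Y.~Yi, ``Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction,'' in \emph{Proc. Int. Conf. Artif. Intell. Statist.}, 2026, pp. 1162--1170.

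\bibitem{PAGE}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2021, pp. 6286--6295.

\end{thebibliography}

\end{document}
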